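# Bounding the convexification gap by the maximum principle for the original operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for stably solvable operator equations with uniformly Lipschitz, Gateaux differentiable data. Raitums (1994) deduced relaxability from the maximum principle for auxiliary problems whose operators are convex combinations of the admissible ones. We keep the original operators, and add only a tracking term of weight $M$, a small right-hand side and possibly a small cost of the control. Under a completeness or a uniform smoothness assumption, if the maximum principle holds up to an error $\delta$ for one sufficiently large $M$, then convexification lowers the price by at most $\delta+C/M$. For the whole family of such problems, the maximum principle is equivalent to relaxability. For strongly monotone potential operators the right-hand side need not be varied. For a class of quasilinear elliptic systems, with costs and right-hand sides allowed to vary, both properties reduce to a rank condition on the fluxes.

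## 1. Introduction

An optimal control problem is relaxable if its price (the infimum of the cost) does not change when the admissible operators and functionals are replaced by their convex hull. Solutions of a regular relaxable problem satisfy the integral maximum principle. This route to optimality conditions is classical; see Warga (1972), Raitums (1989), and the smooth-convex extremal principle of Ioffe and Tikhomirov (1979).

Raitums (1994, Theorem 2.1) addressed the converse. He replaced every admissible pair $(A,I)$ by $(1-\lambda)(A_0,I_0)+\lambda(A,I)$, where $(A_0,I_0)$ runs over the convex hull and $\lambda$ over $(0,1]$. From the maximum principle for small perturbations of all these problems he inferred relaxability. The new operators are in general not admissible: in optimal design they describe other materials. A gap between the prices therefore shows only that the principle fails for some unspecified related system. Moreover, the hypothesis is not necessary, and the theorem gives no estimate.

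Later work on elliptic systems describes closures of sets of states (Tartar, 1994; Zaytsev, 1998; Raitums, 2001; Lihvoinen, 2023). For $m$ unknown functions of $n$ variables, convexification is exact when $m<n$, and there are counterexamples when $m\ge n$. Wachsmuth (2024) studies optimality conditions with correction terms for controls in the coefficients. For ordinary differential equations with constraints, gaps have been related to abnormal multipliers (Palladino and Vinter, 2014; Motta, Palladino and Rampazzo, 2026). That mechanism differs from ours, since the multiplier of the cost here is always one.

In this paper we show that the operators need not be changed. Under the stability and regularity assumptions of Section 2, Theorem 2.1 bounds the gap by the error in the maximum principle for tracking problems with small right-hand sides. Theorem 2.2 turns this into an equivalence. Theorem 2.3 dispenses with the right-hand sides for strongly monotone potential operators. Our uniformity assumptions are stronger than those printed in Raitums (1994), but Example 2.1 shows that his theorem also needs an additional assumption. Proposition 2.1 gives a corrected and sharper form of it.

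The main proof penalizes the residual of the state equation, as in Balakrishnan (1968), and combines Ekeland's principle with a continuation argument. The recovery of convexity from first-order inequalities has a precedent in Correa, Jofré and Thibault (1992). In Section 3 we obtain a rank criterion for elliptic systems and return to two examples of Raitums.

## 2. The abstract problem

Let $W$ and $Y$ be real Banach spaces, the norm of $W$ being Gateaux differentiable away from zero. Duality pairings are denoted by $\langle\cdot,\cdot\rangle$. Each element $\sigma$ of a nonempty set $\mathcal S$ determines an operator $A(\sigma):W\to Y$ and a functional $I(\sigma,\cdot):W\to\mathbb R$. The original problem $P$ is

$$I(\sigma,u)\to\min,\qquad A(\sigma)u=0,\quad \sigma\in\mathcal S,\ u\in W.$$

**Definition 2.1.** *The set $co\,\mathcal S$ consists of the formal finite convex combinations $\mu=\sum\lambda_i\sigma_i$. Every function $F$ on $\mathcal S$ with values in a vector space is extended to $co\,\mathcal S$ by $F(\mu)=\sum\lambda_iF(\sigma_i)$.*

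Fix $\rho\in(0,1]$, which may be arbitrarily small, and put $U=\{f\in Y:\|f\|<3\rho\}$. The following assumptions are in force unless stated otherwise.

**1°.** $A(\sigma)$ and $I(\sigma,\cdot)$ have Gateaux derivatives $A'(\sigma,u)$ and $I'(\sigma,u)$. On bounded subsets of $W$, the maps $A(\sigma)$ and $I(\sigma,\cdot)$ are bounded and Lipschitz, uniformly in $\sigma$.

**2°.** For $\mu\in co\,\mathcal S$ and $f\in U$, the equation $A(\mu)u=f$ has exactly one solution $u(\mu,f)$. These states form a bounded set, and $\|u(\mu,f)-u(\mu,g)\|\le c\|f-g\|$ with a fixed $c$.

**3°.** The operator $A'(\mu,u(\mu,f))$ maps $W$ onto $Y$.

We take $c\ge1$ so large that it is also a bound and a Lipschitz constant for all $A(\sigma)$ and $I(\sigma,\cdot)$ on an open ball containing the states. By 2°,

$$\|v-u(\mu,f)\|\le c\|A(\mu)v-f\|\quad\text{whenever }A(\mu)v\in U. \tag{1}$$

Hence the operator in 3° has an inverse of norm at most $c$.

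**Definition 2.2.** *Let $\Phi:W\to\mathbb R$ be Gateaux differentiable and Lipschitz on bounded sets, and let $\ell:\mathcal S\to\mathbb R$ be bounded. Put*

$$J(\mu,f)=I(\mu,u)+\Phi(u)+\ell(\mu),\qquad u=u(\mu,f).$$

*The problem $P(f,\Phi,\ell)$ is to minimize $J(\cdot,f)$ over $\mathcal S$. Its price is $\inf_{\mathcal S}J(\cdot,f)$, and its gap is the price minus $\inf_{co\,\mathcal S}J(\cdot,f)$. It is relaxable if the gap is zero.*

Thus $P=P(0,0,0)$. Given $\nu\in co\,\mathcal S$ and $u=u(\nu,f)$, define the adjoint state $w\in Y^*$ and the function $H$ by

$$A'(\nu,u)^*w=I'(\nu,u)+\Phi'(u),\qquad H(\tau)=I(\tau,u)+\ell(\tau)-\langle A(\tau)u,w\rangle .$$

**Definition 2.3.** *The defect of $\sigma\in\mathcal S$ is $\operatorname{def}(\sigma)=H(\sigma)-\inf_{\tau\in\mathcal S}H(\tau)$, where $H$ is formed at $\nu=\sigma$. The control satisfies the maximum principle if its defect is zero.*

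We shall use one or the other of two further assumptions.

**4°.** $\mathcal S$ is complete and bounded in a metric $d$, and $A(\sigma)u$ and $I(\sigma,u)$ are continuous in $\sigma$ for each $u$.

**5°.** The derivatives of $A(\sigma)$, $I(\sigma,\cdot)$ and $\|\cdot\|^2$ are uniformly continuous in norm on bounded sets, uniformly in $\sigma$.

**Remark 2.1.** Assumption 4° suits quasilinear equations, whose operators are usually only Gateaux differentiable. Together with (1), it makes $u(\sigma,f)$ jointly continuous. Assumption 5° suits linear equations with quadratic costs in Hilbert spaces.

**Remark 2.2.** We use the principle of Ekeland (1974) in the following form. If $\Psi$ is continuous and bounded below on a complete metric space and $\varepsilon>0$, then some point $p$ satisfies $\Psi(p)\le\inf\Psi+\varepsilon$ and minimizes $\Psi+\varepsilon\operatorname{dist}(\cdot,p)$.

Write $T_{M,z}(u)=M\|u-z\|^2$.

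**Lemma 2.1.** *Let $\nu,\alpha,\beta\in co\,\mathcal S$, $f\in U$ and $g\in Y$. Suppose that $\nu_t=\nu+t(\alpha-\beta)\in co\,\mathcal S$ for small $t>0$. Then, with $w$ and $H$ formed at $(\nu,f)$,*

$$J(\nu_t,f+tg)=J(\nu,f)+t\,[H(\alpha)-H(\beta)+\langle g,w\rangle]+o(t). \tag{2}$$

*If 5° holds and $\Phi=T_{M,z}$ is fixed, the remainder is uniform in $\nu,\alpha,\beta$, in bounded $g$, and in $f$ from any smaller ball concentric with $U$.*

**Proof.** Let $u=u(\nu,f)$ and $v=A'(\nu,u)^{-1}[g-A(\alpha)u+A(\beta)u]$. By 1°,

$$A(\nu_t)(u+tv)=f+tg+o(t).$$

So (1) gives $u(\nu_t,f+tg)=u+tv+o(t)$. Substitute this in $J$ and use

$$\langle I'(\nu,u)+\Phi'(u),v\rangle=\langle g-A(\alpha)u+A(\beta)u,w\rangle .$$

This proves (2). Since $\|v\|\le c(\|g\|+2c)$, all remainders are uniform under 5°. ∎

**Theorem 2.1.** *Let 1°–3° hold. Put $C=4000c^{12}$, and fix $\delta\ge0$ and one number $M\ge C(1+\delta)/\rho^2$. Suppose that one of the following conditions holds, where $f$ ranges over $U$ and $z$ over the states $u(\nu,0)$, $\nu\in co\,\mathcal S$.*

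*(i) Assumption 4° holds, and for some $\varepsilon_0>0$ all solutions of the problems $P(f,T_{M,z},\varepsilon d(\cdot,\sigma_*))$, with $0<\varepsilon<\varepsilon_0$ and $\sigma_*\in\mathcal S$, have defect at most $\delta$.*

*(ii) Assumption 5° holds, and each problem $P(f,T_{M,z},0)$ has a minimizing sequence with $\limsup\operatorname{def}(\sigma_k)\le\delta$.*

*Then for every $\mu\in co\,\mathcal S$ there is $\sigma\in\mathcal S$ such that*

$$I(\sigma,u(\sigma,0))+\frac MC\,\|u(\sigma,0)-u(\mu,0)\|^2\le I(\mu,u(\mu,0))+\delta+\frac CM. \tag{3}$$

*In particular, the gap of $P$ is at most $\delta+C/M$.*

**Proof.** Put

$$N=\frac M{8c^2},\qquad \eta=\frac1{3M},\qquad B=\{f:\|f\|\le2\rho\},\qquad r(z)=\inf_{\sigma\in\mathcal S}\|A(\sigma)z\|.$$

Fix $\mu$ and let $z=u(\mu,0)$. In Steps 1–3 we assume that $r(z)<\rho$. On $\mathcal S\times B$ consider

$$\Psi(\sigma,f)=I(\sigma,u)+M\|u-z\|^2+N\|f\|^2,\qquad u=u(\sigma,f).$$

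We abbreviate $a=\|u-z\|$ and $b=\|f\|$. Defects and adjoint states refer to $P(f,T_{M,z},0)$.

*Step 1. Localization.* If $A(\sigma)z\in B$, then $u(\sigma,A(\sigma)z)=z$. Hence $\inf\Psi\le c+N\rho^2$. Every pair with

$$\Psi(\sigma,f)\le\inf\Psi+\eta \tag{4}$$

therefore satisfies $Ma^2+Nb^2\le3c+N\rho^2\le2N\rho^2$. It follows that $b\le\sqrt2\rho$ and $ca\le\rho/2$. Since

$$\|A(\sigma)z\|\le b+ca,\qquad \|A(\mu)u\|\le ca,$$

both $A(\sigma)z$ and $A(\mu)u$ belong to $B$.

*Step 2. Choice of a pair.* Write $g=A(\mu)u-f$. We claim that some pair satisfies (4) and

$$\operatorname{def}(\sigma)\le\delta+\eta,\qquad N\|f\|^2\le N\|A(\mu)u\|^2+\langle g,w\rangle+\eta. \tag{5}$$

For any pair satisfying (4), Step 1 gives $\|g\|\le4$ and $f+tg\in B$ for $0\le t\le1$. By (2) and the convexity of the squared norm,

$$\Psi(\sigma,f+tg)\le\Psi(\sigma,f)+t\,[\langle g,w\rangle+N\|A(\mu)u\|^2-N\|f\|^2]+o(t). \tag{6}$$

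In case (i), take $\varepsilon<\varepsilon_0$ with $\varepsilon\max\{4,\operatorname{diam}\mathcal S\}\le\eta$. Apply Ekeland's principle to $\Psi$ with the sum metric on $\mathcal S\times B$. The resulting pair $(\sigma,f)$ satisfies (4), and $\sigma$ solves $P(f,T_{M,z},\varepsilon d(\cdot,\sigma))$. The adjoint state does not depend on $\ell$, so the hypothesis gives the first inequality in (5). The left side of (6) is at least $\Psi(\sigma,f)-4\varepsilon t$. Letting $t\to0$ gives the second inequality.

In case (ii), fix $t\in(0,1)$ for which the remainder in (6) is at most $t\eta/2$ for all pairs satisfying (4). Choose $f\in B$ with $\inf_\sigma\Psi(\sigma,f)<\inf\Psi+t\eta/2$. The minimizing sequence provided for this $f$ contains a control $\sigma$ with

$$\Psi(\sigma,f)<\inf\Psi+t\eta/2,\qquad \operatorname{def}(\sigma)\le\delta+\eta.$$

The left side of (6) is at least $\inf\Psi$, and (5) follows.

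*Step 3. The estimate.* Since $H(\mu)$ is an average of values of $H$ on $\mathcal S$,

$$I(\sigma,u)-I(\mu,u)+\langle g,w\rangle=H(\sigma)-H(\mu)\le\delta+\eta.$$

Adding the second inequality in (5) eliminates the adjoint state:

$$I(\sigma,u)+Nb^2\le I(\mu,z)+ca+Nc^2a^2+\delta+2\eta. \tag{7}$$

Next, compare $(\sigma,f)$ in (4) with the pair $(\sigma,A(\sigma)z)$. This gives

$$Ma^2\le ca+2Ncab+Nc^2a^2+\eta\le ca+\tfrac12Nb^2+3Nc^2a^2+\eta. \tag{8}$$

Let $u_0=u(\sigma,0)$, so that $\|u_0-u\|\le cb$. The sum of (7) and (8) yields

$$I(\sigma,u_0)+\frac M{16c^2}b^2+\frac M2a^2\le I(\mu,z)+2ca+c^2b+\delta+\frac1M.$$

Now use

$$2ca\le\frac M4a^2+\frac{4c^2}M,\qquad c^2b\le\frac M{32c^2}b^2+\frac{8c^6}M,\qquad \|u_0-z\|^2\le2a^2+2c^2b^2.$$

We obtain

$$I(\sigma,u_0)+\frac M{64c^4}\|u_0-z\|^2\le I(\mu,z)+\delta+\frac{13c^6}M,$$

which implies (3). As $|I|\le c$ and $M\ge1$, it also implies

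$$r(z)^2\le c^2\|u_0-z\|^2\le 960c^{12}(1+\delta)/M<\rho^2/4. \tag{9}$$

*Step 4. Continuation.* Let $\mu$ now be arbitrary. Choose $\sigma_0\in\mathcal S$ and put $\mu_t=(1-t)\sigma_0+t\mu$ and $z_t=u(\mu_t,0)$. Since $\|A(\mu_t)z_s\|\le2c|t-s|$, inequality (1) shows that $z_t$ is continuous in $t$. Hence $r(z_t)$ is continuous, and $r(z_0)=0$. By (9), applied to $\mu_t$, it takes no value in $[\rho/2,\rho)$. Thus $r(z_1)<\rho$, and Steps 1–3 apply to $\mu$. ∎

**Corollary 2.1.** *Let 1°–4° hold, and let $\delta\ge0$ be less than the gap of $P$. For every sufficiently large $M$ and every $\varepsilon_0>0$, some problem $P(f,T_{M,z},\varepsilon d(\cdot,\sigma_*))$ with*

$$\|f\|<3\sqrt{C(1+\delta)/M},\qquad 0<\varepsilon<\varepsilon_0,$$

*has a solution with defect greater than $\delta$. If some state $u(\mu,0)$ is not a limit of states $u(\sigma,0)$, $\sigma\in\mathcal S$, the same holds for every $\delta\ge0$.*

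**Proof.** Replace $\rho$ by $\sqrt{C(1+\delta)/M}$, keeping $c$. In either situation the conclusion of Theorem 2.1 fails for large $M$. Hence (i) fails. ∎

**Remark 2.3.** The tracking term cannot be omitted. Take $\mathcal S=\{-1,1\}$, $A(\sigma)u=u-\sigma$, and a smooth even cost $I(u)$ with $I(0)<I(1)$ and $I'(1)<0$. Both controls satisfy the maximum principle for all small $f$ and $\ell$, although the gap is positive.

We turn to the converse. Let $\mathcal Z$ be a set of bounded functions on $\mathcal S$ containing zero. Call it *rich* if its elements are continuous and it is stable under addition of the functions $\varepsilon d(\cdot,\sigma)$, $\varepsilon>0$. Let $\mathcal M$ be the family of problems $P(f,T_{M,z},\ell)$ with $f\in U$, $M\ge0$, $z\in W$ and $\ell\in\mathcal Z$. Consider the following statements.

(a) Every solution of every problem in $\mathcal M$ satisfies the maximum principle.

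(a′) Every problem in $\mathcal M$ has a minimizing sequence whose defects tend to zero.

(b) Every problem in $\mathcal M$ is relaxable.

(c) For all $f\in U$, $\ell\in\mathcal Z$ and $\mu\in co\,\mathcal S$, with $z=u(\mu,f)$, there are $\sigma_k\in\mathcal S$ such that

$$A(\sigma_k)z\to f,\qquad \limsup\,[I(\sigma_k,z)+\ell(\sigma_k)]\le I(\mu,z)+\ell(\mu).$$

**Theorem 2.2.** *Let 1°–3° hold. If 4° holds and $\mathcal Z$ is rich, then (a), (b) and (c) are equivalent. If 5° holds, then (a′), (b) and (c) are equivalent for any $\mathcal Z$, including $\mathcal Z=\{0\}$. Moreover, (c) implies that $P(f,\Phi,\ell)$ is relaxable, and that its solutions satisfy the maximum principle, for every $\Phi$ as in Definition 2.2 and all $f\in U$, $\ell\in\mathcal Z$.*

**Proof.** Assume (a) or (a′), respectively. Apply Theorem 2.1 with $\delta=0$ to the operators $A(\sigma)-f$ and the costs $I+\ell$, decreasing $\rho$ as necessary. Letting $M\to\infty$ in (3) gives (c).

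If (c) holds, then $u(\sigma_k,f)\to z$ by (1). Hence $\limsup J(\sigma_k,f)\le J(\mu,f)$ for every $\Phi$, which proves relaxability.

Finally, let a problem be relaxable, with price $p$. By (2),

$$0\le J((1-t)\sigma+t\tau,f)-p=J(\sigma,f)-p+t[H(\tau)-H(\sigma)]+o(t).$$

For a solution $\sigma$ this is the maximum principle. Under 5°, for a problem in $\mathcal M$, the remainder is uniform. Take the infimum over $\tau$, pass to the limit along any minimizing sequence, and let $t\to0$. This gives (a′). ∎

For potential operators the energy can replace the tracking term. No optimality of the control is then needed.

**Theorem 2.3.** *Let 1°–3° hold with $Y=W^*$. Suppose that each $A(\sigma)$ is the Gateaux derivative of a functional $E(\sigma)$ and that*

$$\langle A(\sigma)u-A(\sigma)v,u-v\rangle\ge c^{-1}\|u-v\|^2\qquad(u,v\in W).$$

*Then (3) holds for all $\sigma\in\mathcal S$, $\mu\in co\,\mathcal S$ and $M>0$, with $\delta$ equal to the defect of $\sigma$ in $P(0,ME(\mu),0)$.*

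*If also 4° holds and $\mathcal Z$ is rich, then (a) and (b) for the family of problems $P(0,ME(\mu),\ell)$, with $M\ge0$, $\mu\in co\,\mathcal S$ and $\ell\in\mathcal Z$, are equivalent to each other and to (c) for $f=0$.*

**Proof.** Put $u=u(\sigma,0)$, $z=u(\mu,0)$, $y=A(\mu)u$ and $v=A'(\sigma,u)^{-1}y$. Monotonicity gives

$$\langle y,v\rangle\ge c^{-1}\|v\|^2,\qquad \|u-z\|\le c\|y\|\le c^2\|v\|.$$

The derivative of $E(\mu)$ at $u$ is $y$. The adjoint equation therefore yields

$$
\begin{aligned}
\delta\ge H(\sigma)-H(\mu)&=I(\sigma,u)-I(\mu,u)+\langle I'(\sigma,u),v\rangle+M\langle y,v\rangle\\
&\ge I(\sigma,u)-I(\mu,z)-2c^3\|v\|+\frac Mc\|v\|^2\\
&\ge I(\sigma,u)-I(\mu,z)-\frac{2c^7}M+\frac M{2c^5}\|u-z\|^2 .
\end{aligned}
$$

This proves (3).

Now assume (a). Ekeland's principle gives controls $\sigma_k$ solving $P(0,kE(\mu),\ell+k^{-1}d(\cdot,\sigma_k))$. Their defects in $P(0,kE(\mu),\ell)$ are at most $k^{-1}\operatorname{diam}\mathcal S$. Inequality (3) for the cost $I+\ell$ gives (c) for $f=0$. The other implications are proved as in Theorem 2.2. ∎

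We do not know whether the right-hand side can be kept fixed for general operators.

It remains to compare these results with the theorem of Raitums. His auxiliary problems minimize $J((1-\lambda)\mu+\lambda\sigma,0)$ over $\sigma\in\mathcal S$, with $\Phi=0$ and $H$ formed at $(1-\lambda)\mu+\lambda\sigma$. They contain no tracking term, so neither family contains the other. The next statement is an envelope formula in the spirit of Milgrom and Segal (2002).

**Proposition 2.1.** *Let 1°–3° and 5° hold, let $\Phi=0$ and $\ell=0$, and fix $\mu\in co\,\mathcal S$. For almost every $\lambda\in(0,1)$, the numbers $H(\sigma_k)-H(\mu)$ have the same limit $D(\lambda)$ along all minimizing sequences of the auxiliary problem. The price of $P$ equals*

$$J(\mu,0)+\int_0^1D(\lambda)\,d\lambda .$$

**Proof.** Let $h(\lambda)$ be the infimum in the auxiliary problem. By the uniform form of (2), $h$ is Lipschitz, and

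$$h(\lambda\pm t)\le h(\lambda)+\liminf_k\big(\pm t\,[H(\sigma_k)-H(\mu)]\big)+o(t).$$

Wherever $h$ is differentiable, it follows that $H(\sigma_k)-H(\mu)\to h'(\lambda)$. Finally, $h(0)=J(\mu,0)$ and $h(1)$ is the price of $P$. ∎

Raitums assumes that, after arbitrarily small perturbations $\ell$, each auxiliary problem has a solution satisfying the maximum principle. These solutions form a minimizing sequence with defects tending to zero. Hence $D\le0$, and his conclusion follows under our assumptions.

**Example 2.1.** The theorem of Raitums fails without additional uniformity, because the remainder in his formula (11) depends on the perturbation. Let $\mathcal F$ consist of the $C^1$ functions $\varphi:\mathbb R\to[0,1]$ with $|\varphi(u)-\varphi(v)|\le|u-v|^{1/2}$. Put

$$W=\mathbb R,\qquad \mathcal S=\{-1,1\}\times\mathcal F,\qquad A(s,\varphi)u=u-s,\qquad I((s,\varphi),u)=u^2+\varphi(u),$$

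and allow all bounded $\ell$. The price is $1$, and the convexified price is $0$. The state and adjoint equations are uniquely solvable. The auxiliary costs are differentiable in $\lambda$, with derivatives given by (2), and are equicontinuous in $\lambda$.

Fix $\lambda\in(0,1]$, $\varepsilon>0$, and $\mu$ with mean values $s_0,\varphi_0$. Choose $s_*=\pm1$ so that $u_*=(1-\lambda)s_0+\lambda s_*$ gives the smaller value of $u^2+(1-\lambda)\varphi_0(u)$. Set

$$p=-\frac{2u_*+(1-\lambda)\varphi_0'(u_*)}\lambda,\qquad \varphi_*(u)=\beta\Big(1+\sin\frac{p(u-u_*)}\beta\Big).$$

For small positive $\beta<\varepsilon/2$ we have $\varphi_*\in\mathcal F$. Let $\ell=-\varepsilon/2$ at $(s_*,\varphi_*)$ and $\ell=0$ elsewhere. Then $(s_*,\varphi_*)$ is the unique solution of the perturbed auxiliary problem. Its adjoint state is zero, and it satisfies the maximum principle. So all the printed hypotheses hold, while the gap is $1$.

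**Example 2.2.** The hypothesis of Raitums is not necessary, even for (b). Let

$$\mathcal S=(\{1\}\times[0,5])\cup(\{7\}\times[4,8]),\qquad A(q,s)u=q(u-s),\qquad I(u)=(u-3)^2 .$$

For $|f|<1$ the original states fill an interval, and the convexified states are weighted averages of them. Thus (c), (b) and (a′) hold with $\mathcal Z=\{0\}$. For $\mu=(1,0)$ and $\lambda=1/2$, however, the auxiliary states fill $[0,5/2]\cup[7/2,7]$. The two solutions have defects $36$ and $7/4$. By compactness, no minimizing sequence has defects tending to zero.

## 3. Elliptic systems and parabolic equations

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain. Take $W=H_0^1(\Omega;\mathbb R^m)$ with the norm $\|\nabla u\|_{L^2}$, and $Y=W^*$. Let $\mathcal S$ consist of the measurable maps from $\Omega$ into a compact set $\Sigma\subset\mathbb R^q$, with the $L^1$ distance. For a fixed $f_0\in Y$ put

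$$A(\sigma)u=-\operatorname{div}a(x,\sigma,u,\nabla u)+b(x,\sigma,u,\nabla u)-f_0,\qquad I(\sigma,u)=\int_\Omega j(x,\sigma,u,\nabla u)\,dx .$$

The functions $a(x,s,y,\xi)\in\mathbb R^{m\times n}$ and $b(x,s,y,\xi)\in\mathbb R^m$ are continuous on $\overline\Omega\times\Sigma\times\mathbb R^m\times\mathbb R^{m\times n}$, with bounded continuous derivatives in $(y,\xi)$. We assume 2° and 3°. They hold, for instance, if the operators are strongly monotone uniformly in $\sigma$.

An integrand $j$ is *admissible* if $j$, $j_y$ and $j_\xi$ are measurable in $x$ and continuous in the other variables, and

$$|j(x,s,0,0)|\le k(x)^2,\qquad |j_y|+|j_\xi|\le k(x)+K(|y|+|\xi|)$$

for some $k\in L^2(\Omega)$ and some constant $K$. Then 1° and 4° follow by dominated convergence. We take for $\mathcal Z$ the rich set of functionals $\int_\Omega l(x,\sigma)\,dx$ with bounded Carathéodory integrands.

We need two known facts.

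**Lemma 3.1** (Nečas's inequality; see Temam, 1979, Chapter I, Proposition 1.2). *For every ball $B_0$ there is $\kappa>0$ such that $\|\nabla\theta\|_{H^{-1}(B_0)}\ge\kappa\|\theta-\bar\theta\|_{L^2(B_0)}$ for $\theta\in L^2(B_0)$, where $\bar\theta$ is the mean value.*

If $\theta$ vanishes on at least half of $B_0$, the Cauchy–Schwarz inequality gives $\|\theta-\bar\theta\|_{L^2}^2\ge\frac12\|\theta\|_{L^2}^2$.

The second fact is the lamination behind the known results for $m<n$; see Raitums (1989), Tartar (1994) and Lihvoinen (2023). We prove it in the form required.

**Lemma 3.2.** *Let $G\in L^2(\Omega;\mathbb R^{m\times n})$ have rank less than $n$ almost everywhere. Let $e\in L^2(\Omega;\mathbb R^m)$ and $\gamma\in L^1(\Omega)$. Then*

$$\|\operatorname{div}(\theta G)\|_Y+\|\theta e\|_Y+\Big|\int_\Omega\theta\gamma\,dx\Big|$$

*can be made arbitrarily small by a measurable $\theta$ with values $\pm\frac12$.*

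**Proof.** Approximate $G$ in $L^2$ by simple functions of rank less than $n$, and then by finite sums $\sum\varphi_iG_i$. Here the $\varphi_i\in C_c^\infty(\Omega)$ have disjoint supports, and each constant matrix $G_i$ annihilates a unit vector $\omega_i$. Since $|\theta|=\frac12$, it suffices to treat such a sum.

Let $p$ be periodic with values $\pm\frac12$ and mean zero. Put $\theta_k=p(k\,\omega_i\cdot x)$ on $\operatorname{supp}\varphi_i$, and $\theta_k=p(kx_1)$ elsewhere. Then $\theta_k\to0$ weakly-$*$ in $L^\infty$, and

$$\operatorname{div}(\theta_k\varphi_iG_i)=\theta_kG_i\nabla\varphi_i .$$

The assertion follows from the compact embedding of $L^2$ in $Y$. ∎

**Theorem 3.1.** *Under the assumptions of this section, the following are equivalent.*

*(A) For every $f\in U$ and every admissible $j$, all solutions of $P(f,0,0)$ satisfy the maximum principle.*

*(B) For every $f\in U$ and every admissible $j$, the problem $P(f,0,0)$ is relaxable.*

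*(R) For all $x\in\Omega$, $s,s'\in\Sigma$, $y$ and $\xi$,*

$$\operatorname{rank}\,[a(x,s',y,\xi)-a(x,s,y,\xi)]\le n-1 .$$

*If (R) fails, the maximum principle fails for some $f\in U$ and a cost of the form $M\|u-z\|^2+\ell(\sigma)$, $\ell\in\mathcal Z$.*

**Proof.** Assume (R). Fix $z\in W$ and $j$, and let $Q$ be the closure of $\{(A(\sigma)z,I(\sigma,z)):\sigma\in\mathcal S\}$ in $Y\times\mathbb R$. For two controls $\sigma,\tau$, let $G,e,\gamma$ be the differences of $a,b,j$, respectively, at $\tau$ and $\sigma$, evaluated along $z$. Consider the control equal to $\tau$ where $\theta=\frac12$ and to $\sigma$ where $\theta=-\frac12$. Its point in $Q$ differs from the midpoint of the points of $\sigma$ and $\tau$ by

$$\Big(-\operatorname{div}(\theta G)+\theta e,\ \int_\Omega\theta\gamma\,dx\Big).$$

By Lemma 3.2, this midpoint lies in $Q$. Being closed, $Q$ is convex. As $\ell$ can be absorbed into $j$, condition (c) holds. Theorem 2.2 gives (A) and (B).

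Conversely, tracking terms and elements of $\mathcal Z$ have admissible integrands. By Theorem 2.2 with $I=0$, each of (A) and (B) implies (c) for $I=0$. It remains to show that this condition implies (R); that also proves the last assertion. The argument is a form of two-state rigidity for divergence-free fields, compare Garroni and Nesi (2004).

Suppose that $G_0=a(x_0,s',y_0,\xi_0)-a(x_0,s,y_0,\xi_0)$ has rank $n$. Since points have zero capacity for $n\ge2$, the functions equal to $y_0+\xi_0(x-x_0)$ near $x_0$ are dense in $W$. Put $\sigma\equiv s$, and choose such a function $z$ with $A(\sigma)z\in U$.

Let $B_\epsilon$ be the ball of radius $\epsilon$ about $x_0$. Let $\tau=s'$ in $B_\epsilon$ and $\tau=s$ elsewhere, and let $\mu=\frac12\sigma+\frac12\tau\in co\,\mathcal S$. For small $\epsilon$ we have $f=A(\mu)z\in U$. Apply (c) with

$$\ell(\zeta)=\int_\Omega\min\{|\zeta-\sigma|,|\zeta-\tau|\}\,dx .$$

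We obtain controls with $\ell(\sigma_k)\to0$ and $A(\sigma_k)z\to f$. Replace $\sigma_k(x)$ by the nearer of $\sigma(x)$ and $\tau(x)$. By dominated convergence, $A(\sigma_k)z$ still tends to $f$. Thus

$$-\operatorname{div}(\theta_kG)+\theta_ke\to0\quad\text{in }Y, \tag{10}$$

where $|\theta_k|=\frac12$ in $B_\epsilon$ and $\theta_k=0$ outside. Here $G$ and $e$ are the differences of $a$ and $b$ at $s'$ and $s$ along $z$. They are continuous near $x_0$, and $G(x_0)=G_0$.

Now $\operatorname{div}(\theta G_0)=G_0\nabla\theta$, and $G_0$ has a left inverse. Lemma 3.1, on a fixed ball about $x_0$, gives

$$\|\operatorname{div}(\theta G_0)\|_Y\ge\kappa_0\|\theta\|_{L^2}$$

for $\theta$ supported in $B_\epsilon$, with $\kappa_0>0$ independent of small $\epsilon$. On the other hand,

$$\|\operatorname{div}(\theta(G-G_0))\|_Y+\|\theta e\|_Y\le\Big(\sup_{B_\epsilon}|G-G_0|+\sup_{B_\epsilon}|e|\sup_{\|v\|=1}\|v\|_{L^2(B_\epsilon)}\Big)\|\theta\|_{L^2}.$$

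The factor in parentheses tends to zero with $\epsilon$, by continuity and Rellich's theorem. For small $\epsilon$, the norm of the expression in (10) is therefore at least $\frac14\kappa_0|B_\epsilon|^{1/2}$ for all $k$. This is a contradiction. ∎

Condition (R) is automatic when $m<n$. The next example shows that it can also hold when $m=n$.

**Example 3.1.** Let $m=n$, $\Sigma=\{0,1\}$, $b=0$ and $a(s,\xi)=\xi+s(\xi-\xi^T)$. These operators are strongly monotone, and the differences of the fluxes range over all skew-symmetric matrices. Thus (A) and (B) hold exactly when $n$ is odd. In particular, they hold for the three-dimensional system

$$-\Delta u+\operatorname{curl}(\sigma\operatorname{curl}u)=f_0+f .$$

In the last two examples $\Omega=\{x\in\mathbb R^2:|x|<3\}$. The controls take the values $\pm1$ in the unit disc and vanish outside it, and $\varphi\in H_0^1(\Omega)$ is a Lipschitz function equal to $1$ for $|x|<2$. The average of the controls $\sigma$ and $-\sigma$ is denoted by $\mu$.

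**Example 3.2** (Raitums, 1994, Example 3.1). Let $m=2$, $z=x\varphi$, and

$$A(\sigma)u=-\operatorname{div}((2+\sigma)\nabla u)+2\Delta z,\qquad I(u)=\|u-z\|^2 .$$

Then $z=u(\mu,0)$, so the convexified price is zero. Since $A(\sigma)z=-\nabla\sigma$, Lemma 3.1 shows that the original price is positive.

Here the cost is itself a potential of $A(\mu)$, as in Theorem 2.3. Put $u=u(\sigma,0)$ and $y=A(\mu)u=I'(u)$. The operator $A'(\sigma,u)$ is symmetric, positive and of norm at most $3$. Hence

$$\operatorname{def}(\sigma)\ge\langle y,A'(\sigma,u)^{-1}y\rangle\ge\tfrac13\|y\|^2=\tfrac43I(u).$$

Raitums concluded that the maximum principle fails for some problem with modified coefficients and cost. In fact no admissible control of the unmodified problem satisfies it, and all defects are at least $\frac43$ times the price.

**Example 3.3** (Raitums, 1994, Example 3.3). Take the Hilbert spaces

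$$Y=L^2(0,1;H^{-1}(\Omega)),\qquad W=\{u\in L^2(0,1;H_0^1(\Omega)):u_t\in Y,\ u(0)=0\}.$$

With $z=(tx_1+t^2x_2)\varphi$, put

$$A(\sigma)u=u_t-\operatorname{div}((2+\sigma)\nabla u)-z_t+2\Delta z,\qquad I(u)=\int_0^1\!\!\int_\Omega|\nabla u-\nabla z|^2\,dx\,dt .$$

Assumptions 1°–5° follow from the standard energy theory of linear parabolic equations. Again $z=u(\mu,0)$, while

$$A(\sigma)z=-t\,\sigma_{x_1}-t^2\sigma_{x_2}.$$

By Lemma 3.1 and the linear independence of $t$ and $t^2$, these residuals are bounded away from zero in $Y$. So $z$ is not a limit of original states, and Corollary 2.1 applies with every $\delta$. With the original coefficients $2+\sigma$ and arbitrarily small changes of the source term, there are tracking problems, with arbitrarily small control costs, whose solutions have arbitrarily large defects.
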